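# Non-Robustness of Nonparametric Instrumental Variables Estimators: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deaner (2019) showed that nonparametric instrumental variables (NPIV) estimators are not robust to invalid instruments. Suppose the function space is infinite-dimensional, the conditional expectation operator is compact, and an estimator is consistent under valid instruments throughout an open ball of radius $r$. Then at the center of the ball its worst-case asymptotic bias is at least $r$, however small the positive bound on invalidity. We give a short, self-contained proof of this theorem in its full generality, using one finite cover and one geometric series. The proof does not invert the operator and quotes no theorem of functional analysis. In particular, it does not take ill-posedness as given.

## INTRODUCTION

In Book VI of the *Physics*, Aristotle records Zeno's objection to motion: a traveler must get halfway before he can arrive, and there is no end to the halving. The modern reply is that the halves add up. Zeno had no views on instrumental variables, but this reply is nearly all the analysis needed to explain why their nonparametric use is fragile.

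Conley *et al.* (2012), Andrews *et al.* (2017) and Armstrong & Kolesár (2021) study parametric models whose moment conditions hold only approximately. Deaner (2019) takes up the same question in the NPIV model of Newey & Powell (2003). His main result, Theorem 2.1 of that paper, concerns an infinite-dimensional model with a compact conditional expectation operator. It says that an estimator which is consistent on the interior of the parameter space when instruments are valid cannot be robust at any interior point. Deaner (2025) returns to the conflict between flexibility and robustness. For linear functionals, Shen *et al.* (2026) consider inference when the NPIV equation has no solution, and Graham & Rotnitzky (2026) study discontinuity in the law of the data.

Deaner's theorem has a statistical part and an analytic part. The statistical part is that invalid instruments can mimic a change in the structural function. The analytic part is that a small invalidity can mimic a large change. The difficulty lies in the second part. It is normally obtained from the unboundedness of the inverse of a compact operator, which rests on the theorem of Riesz (1918) that an infinite-dimensional normed space has no compact ball.

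We argue directly. If the bias were below $r$, every function in a ball would have a binary expansion whose 'digits' come from one finite list of functions. Collecting equal digits shows that the list spans the space, so the model would be parametric.

The ingredients have precedents. The theorem, and the treatment of invalidity as a shift in the reduced form, are Deaner's. Covering a ball by half-sized copies and iterating is the device in a classical proof of Riesz's theorem (Rudin (1991), Theorem 1.22). That proof finishes by using the closedness of finite-dimensional subspaces. We instead sum the successive corrections, as in the usual proof of the open mapping theorem, and read off the coefficients. This variant may well be folklore, and we claim no priority for it as functional analysis. Our contribution is a complete proof of the econometric theorem that needs none of the supporting theory.

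Section 1 sets out the model and the usual route to the theorem. Section 2 states the theorem, draws two further consequences from the same argument, and compares the routes. Proofs are in the Appendix.

## 1. THE NPIV MODEL WITH POSSIBLY INVALID INSTRUMENTS

We adopt the framework of Deaner (2019). The data are independent and identically distributed draws of an outcome $Y$, regressors $X$ and instruments $Z$, with $E|Y|<\infty$. The structural function $h_0$ belongs to a subset $\mathcal H$ of a real normed space $\mathcal B_X$ of integrable functions of $X$. The linear operator

$$A[h](Z)=E[h(X)|Z]$$

maps $\mathcal B_X$ into a normed space $\mathcal B_Z$ of functions of $Z$. Its range is $R(A)$. We write $\|\cdot\|$ for the norm of either space.

Let $u_0(Z)=E[Y-h_0(X)|Z]$, so that the instruments are valid when $u_0=0$. With the reduced-form error $\eta=Y-E[Y|Z]$ we have

$$Y=A[h_0](Z)+u_0(Z)+\eta. \tag{1.1}$$

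The joint law $\mu_{XZ\eta}$ of $(X,Z,\eta)$ is held fixed throughout, and hence so is $A$. Each choice of $h_0\in\mathcal B_X$ and $u_0\in R(A)$ then determines, through (1.1), a law $P_{h_0,u_0}$ for the data. Because $A$ is linear,

$$P_{h_0,\,A[v]}=P_{h_0+v,\,0}\qquad\text{for all }v\in\mathcal B_X. \tag{1.2}$$

### 1.1. *Assumptions*

ASSUMPTION 1.1 (Infinite Dimension) The linear span of $\mathcal H$, and therefore $\mathcal B_X$, is infinite-dimensional.

ASSUMPTION 1.2 (Compactness) $A$ maps bounded sets to sets with compact closure.

The first is a standing assumption in Deaner (2019), and the second is his Assumption 1.2. We use compactness only to cover the image of a ball by finitely many sets of a prescribed positive diameter. Deaner also takes both spaces to be Banach spaces and imposes statistical completeness. Neither condition enters our proofs.

### 1.2. *The Route Through Ill-posedness*

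Sections 1.2 and 2.1 of Deaner (2019) trace non-robustness to the unboundedness of $A^{-1}$. Written out from the textbook theory (e.g., Kress (2014)), that route has the following steps.

1. By the Bolzano–Weierstrass theorem, all norms on a finite-dimensional space are equivalent.
2. Hence finite-dimensional subspaces are closed.
3. Riesz's lemma supplies a unit vector at distance at least $1/2$ from any proper closed subspace.
4. Induction gives a separated sequence of unit vectors, so the identity on $\mathcal B_X$ is not compact.
5. If $A$ is injective and $A^{-1}$ is bounded on $R(A)$, then the identity $A^{-1}A$ is compact. So $A^{-1}$ is unbounded.

One then converts unboundedness into bias. Step 1 of our proof replaces all five steps.

## 2. NON-ROBUSTNESS BY REPEATED HALVING

### 2.1. *The Main Theorem*

Call an estimator $\hat h_n$ 'consistent at $h$' if $\|\hat h_n-h\|\to^p0$ under $P_{h,0}$. Its worst-case asymptotic bias at $h_0$ is

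$$bias_{\hat h_n}(b)=\sup_{u_0\in R(A):\ \|u_0\|\le b}\ \operatorname*{plim}_{n\to\infty}\|\hat h_n-h_0\|,$$

where the limit is taken under $P_{h_0,u_0}$. Deaner assumes that the estimator has a probability limit. We simply omit from the supremum any $u_0$ for which the limit above does not exist, which changes nothing under his assumption. The estimator is 'robust' at $h_0$ if $bias_{\hat h_n}(b)\to0$ as $b\to0$.

THEOREM 2.1 (Deaner (2019), Theorem 2.1) *Let Assumptions 1.1 and 1.2 hold, and let $\hat h_n$ be consistent at every point of $int(\mathcal H)$. If $\mathcal H$ contains the open ball with center $h_0$ and radius $r>0$, then*

$$bias_{\hat h_n}(b)\ge r\qquad\text{for every }b>0.$$

*In particular, $\hat h_n$ is robust at no point of $int(\mathcal H)$. If $\mathcal H=\mathcal B_X$, then $bias_{\hat h_n}(b)=\infty$ for every $h_0$ and every $b>0$.*

By (1.2), the estimator cannot distinguish invalidity $A[v]$ from a shift of the structural function by $v$. So the task is to find $v$ with

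$$\|A[v]\|\le b\qquad\text{and}\qquad\|v\|\ge r. \tag{2.1}$$

If there were no such $v$, then knowing $A[f]$ to within $b$ would locate $f$ to within $r$. By compactness, finitely many functions would then approximate the whole ball of radius $2r$ to within $r$. The same functions, halved, approximate the remaining error to within $r/2$, and so on. The corrections add up to an exact linear combination of those finitely many functions.

### 2.2. *Large Parametric Models*

The proof uses infinite dimension only to exceed the size of one finite cover. For $\delta>0$, let $N(\delta)$ be the smallest number of sets of diameter at most $\delta$ that cover the image under $A$ of the open unit ball. This is finite under Assumption 1.2.

THEOREM 2.2 *Let Assumption 1.2 hold and fix $b,r>0$. Let $\mathcal W$ be a linear subspace of $\mathcal B_X$ with $\dim\mathcal W>N(b/(2r))$. If $\hat h_n$ is consistent at $h_0+v$ for every $v\in\mathcal W$ with $\|v\|<r$, then $bias_{\hat h_n}(b)\ge r$.*

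Thus, for given $b$ and $r$, the bound already applies to any linear specification with enough terms, whatever the basis functions. We do not claim that the threshold is sharp.

### 2.3. *Smoothness Restrictions*

Because the proof never needs the function space to be complete, it can also be run in the span of a smoothness class. This recovers Theorem 2.3.b of Deaner (2019), without his assumption that $\mathcal H$ is compact.

THEOREM 2.3 *Let Assumptions 1.1 and 1.2 hold. Suppose $\mathcal H$ is convex, $\mathcal H=-\mathcal H$, and $h_0/\alpha\in\mathcal H$ for some $\alpha\in(0,1)$. If $\hat h_n$ is consistent at every point of $\mathcal H$, then $bias_{\hat h_n}(b)/b\to\infty$ as $b\to0$.*

### 2.4. *Discussion*

The existence of a solution to (2.1) cannot be sidestepped. If $\hat h_n$ is consistent on all of $\mathcal B_X$, then (1.2) gives

$$bias_{\hat h_n}(b)=\sup\{\|v\|:\|A[v]\|\le b\}.$$

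For such an estimator the conclusion of Theorem 2.1 is therefore equivalent to the unboundedness of $A^{-1}$. A proof that cites this unboundedness takes only a few lines, but it cites the substance of the theorem. Our claim of simplicity compares proofs with that substance included.

There are shorter routes than the one in Subsection 1.2, but each that we know calls on a further theorem. Rudin's argument needs closedness of finite-dimensional subspaces. A volume comparison needs Lebesgue measure and equivalence of norms. An argument with finitely many separating functionals needs a separation theorem such as Hahn–Banach. The singular value decomposition needs the spectral theorem and is confined to Hilbert spaces. Beyond the definitions, our proof needs only that a subseries of $\sum_k2^{-k}$ converges.

The copy of Deaner (2019) available to us omits its appendix of proofs, and we have not examined the proofs in Deaner (2025). The comparison is therefore with the route described in the 2019 text and with the standard ways of completing it.

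## CONCLUSIONS

With a compact operator, an estimator that is consistent on an open ball and robust at its center can exist only if the function space is finite-dimensional. A finite cover and a geometric series suffice to show this, and the cover itself supplies the spanning functions. We have not revisited Deaner's separate results on robust estimation under restrictions, linear functionals or partial identification.

## APPENDIX: PROOFS

PROOF OF THEOREM 2.1: Fix $b>0$.

*Step 1: some $v$ has $\|A[v]\|\le b$ and $\|v\|\ge r$.* Suppose not. Let $U=\{f\in\mathcal B_X:\|f\|<2r\}$. By compactness of $A$, we can write $U$ as a union of non-empty sets $U_1,\dots,U_m$ whose images under $A$ have diameter at most $b$. Pick $f_j\in U_j$ for each $j$.

If $f\in U_j$ then $\|A[f-f_j]\|\le b$, and so $\|f-f_j\|<r$. Thus every $f\in U$ equals $f_j+\frac12f'$ for some $j$ and some $f'\in U$. Applying this to $f'$ and repeating gives indices $j_0,j_1,\dots$ such that, for every $K$,

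$$\Big\|f-\sum_{k=0}^{K}2^{-k}f_{j_k}\Big\|<2^{-K}r.$$

As $K\to\infty$, the total coefficient of $f_j$ in the sum increases to $c_j=\sum_{k:\,j_k=j}2^{-k}\le2$. There are only $m$ such coefficients, so $f=c_1f_1+\dots+c_mf_m$. Hence the span of $f_1,\dots,f_m$ contains $U$ and is all of $\mathcal B_X$. This contradicts Assumption 1.1.

*Step 2: the bias.* Let $0<s<r$. Scale $v$ down so that $\|v\|=s$, and set $u_0=A[v]$. Then $u_0\in R(A)$, $\|u_0\|\le b$ and $h_0+v\in int(\mathcal H)$. By (1.2) the data have law $P_{h_0+v,0}$, so consistency gives

$$\big|\,\|\hat h_n-h_0\|-s\,\big|\le\|\hat h_n-(h_0+v)\|\to^p0.$$

Therefore $bias_{\hat h_n}(b)\ge s$. Letting $s\uparrow r$ gives $bias_{\hat h_n}(b)\ge r$. If $\mathcal H=\mathcal B_X$, this holds for every $r>0$. *Q.E.D.*

PROOF OF THEOREM 2.2: Let $U=\{f\in\mathcal W:\|f\|<2r\}$. By scaling, $A[U]$ is covered by $N(b/(2r))$ sets of diameter at most $b$. Let $U_1,\dots,U_m$ be their non-empty preimages in $U$. If no $v\in\mathcal W$ satisfied (2.1), then Step 1 with $\mathcal W$ in place of $\mathcal B_X$ would give $\dim\mathcal W\le m\le N(b/(2r))$. So some $v\in\mathcal W$ satisfies (2.1). Step 2 now applies, since it uses consistency only at points $h_0+tv$ with $\|tv\|<r$. *Q.E.D.*

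PROOF OF THEOREM 2.3: Fix $\varepsilon>0$. The span $\mathcal W$ of $\mathcal H$ is infinite-dimensional, and $A$ restricted to $\mathcal W$ is compact. Apply Step 1 in $\mathcal W$ with $(\varepsilon,1)$ in place of $(b,r)$. After scaling down we obtain $v\in\mathcal W$ with $\|v\|=1$ and $\|A[v]\|\le\varepsilon$.

Write $v$ as a finite sum $\sum_{i\ge1}a_ih_i$ with $h_i\in\mathcal H$. Convexity and symmetry give $tv\in\mathcal H$ for $0\le t\le1/\sum_i|a_i|$. For these $t$,

$$h_0+(1-\alpha)tv=\alpha(h_0/\alpha)+(1-\alpha)tv\in\mathcal H.$$

Hence $h_0+(b/\varepsilon)v\in\mathcal H$ for all sufficiently small $b>0$. Take $u_0=(b/\varepsilon)A[v]$, which has norm at most $b$. By (1.2) and consistency, $\|\hat h_n-h_0\|\to^pb/\varepsilon$. So $\liminf_{b\to0}bias_{\hat h_n}(b)/b\ge1/\varepsilon$, and $\varepsilon$ was arbitrary. *Q.E.D.*
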